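# Direct computation of weights in folding networks of any depth from mirror-symmetric data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehmamy, Rohani and Katsaggelos proposed computing the layers of a deep network one after another by principal component analysis (PCA). Each layer of such a construction inherits the errors of those below it, which can make its cost exponential in the depth. We remove this obstacle for networks with the absolute-value activation and square weight matrices. We assume noise-free data that are symmetric in the mirrors of every layer, bounded activations with a margin, and a spectral condition that makes a single layer identifiable. The weights may be dense and non-orthogonal, provided the singular values of each layer lie in an interval $[\lambda,\lambda^2]$ with $\lambda\ge1$. Then $L$ spectral steps and $L$ linear regressions recover all weights of a depth-$L$ network. The numbers of samples and real arithmetic operations are polynomial in the width, the depth and the regularity parameters. Up to scaling, every sequence of invertible matrices occurs in such a problem, with labels that much shallower ReLU networks of polynomial size cannot predict. We also show that statistics of inverse-polynomial precision cannot determine even the first layer to the same accuracy in fewer than about $L/\log L$ passes.

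---

Can the weights of a deep network be computed from the data without gradient descent? Dehmamy, Rohani and Katsaggelos [1] argued that they can. Their Density Matrix Network takes the filters of each layer to be principal components of that layer's input within each class, and proceeds from the bottom up. The argument was heuristic, and the experiments had one or two such layers. PCANet [2] is an earlier construction of this kind, and layerwise spectral methods have recently received theoretical attention [3, 4].

The difficult parameter is the depth. Tang et al. [5] use sign symmetry to diagonalize moments layer by layer, as we will, and recover polynomial networks of input dimension $d$ and depth $L$ from $d^{L^2+O(L)}$ active queries. Ren et al. [6] learn the Random Hierarchy Model from a number of samples exponential in $L$. Other guarantees use sparse random connections [7], Boolean features [8], or labels at every level of the hierarchy [9]. Allen-Zhu and Li [10] introduced the idea that upper layers must correct lower ones, and analyzed it at slowly growing depth. These works use different data models from ours. We know of no published result that recovers dense real weights from passive samples at a cost polynomial in both width and depth.

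We prove such a result for networks that fold their input space, in the sense of Montúfar et al. [11] and Telgarsky [12]. The data are obtained by unfolding a distribution at the top of the network, with all activation patterns equally likely. These are relatives of the fractal distributions on which Malach and Shalev-Shwartz [13] showed that gradient descent can fail. Here the affine maps are unknown and differ from level to level.

## A word on how errors travel through layers

If a distribution is symmetric in a mirror, the normal of the mirror is a principal axis. PCA can therefore find the mirror, and an absolute value folds the two halves together. The folded data may have new mirrors, which the next layer finds in turn.

A sample of size $n$ locates the first mirror to about $n^{-1/2}$. The halves are misaligned by this much, which obscures all finer structure. The structure at depth $k$ is typically exponentially small in $k$, so the lower layers must be revised as the network grows.

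The revision uses one fact: in the true network, the output of layer $k$ is independent of the signs discarded on the way up. Any dependence that we observe measures errors in the weights, magnified by the layers above them.

For non-orthogonal weights, the magnification can differ by exponential factors between directions and between inputs. We handle this by rejecting a few sign patterns, and by proving that accuracy on any 90% of the patterns determines each layer with no loss that compounds over depth.

## Setup and notation

### The network and the data

The network has width $d$ and depth $L$:
$$h_0=x\in\mathbb R^d,\qquad h_l=|W_lh_{l-1}+b_l|,\qquad l=1,\dots,L.$$
The absolute value acts on each coordinate and is the sum of two ReLUs.

| Symbol | Meaning |
|---|---|
| $s_l$ | vector of signs of $W_lh_{l-1}+b_l$ |
| $S_l$ | $\mathrm{diag}(s_l)$ |
| $\mathbf 1$ | all-ones vector |
| $\Vert\cdot\Vert$ | Euclidean or operator norm |

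The law of $x$ may be that of one class or of the pooled data. Labels play no other role. For some $\gamma\in(0,1)$ and all $l=1,\dots,L$, we assume the following.

**A1 (symmetry).** The vector $s_l$ is uniform on $\{\pm1\}^d$ and independent of $h_l$.

**A2 (margin).** We have $\|x\|\le1$, and every coordinate of $h_l$ lies in $[\gamma,1]$.

**A3 (separation of scales).** The singular values of $W_l$ lie in $[\lambda_l,\lambda_l^2]$, where $1\le\lambda_l\le1/\gamma$.

**A4 (one layer is identifiable).** One of the following holds for all layers.

- **(a)** $W_l$ is a multiple of an orthogonal matrix, and the numbers $\mathbb E h_{l,i}^2$, $i\le d$, differ pairwise by at least $\gamma$.
- **(b)** The covariance matrix of the vector $(h_{l,i}^2/\mathbb E h_{l,i}^2)_{i\le d}$ has norm at most $1/2$.

In case (a), the rows of $W_l$ are exactly the principal axes of the layer's input, as [1] proposes. Case (b) needs neither orthogonality nor distinct variances. Condition A3 says that a layer expands at least as much as it distorts. It is the pinching condition familiar from the linearization of contractions [14].

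### The result

The data cannot reveal the order of the neurons, the sign of a preactivation, or the scale of a neuron. We therefore compare with the true network after rescaling every neuron to have mean one and choosing suitable orders and signs.

**Theorem 1.** *Assume A1–A4 and let $0<\varepsilon\le1/10$. There is a randomized algorithm, given $d,L,\gamma,\varepsilon$ and the case of A4, that uses $\mathrm{poly}(d,L,1/\gamma,1/\varepsilon)$ independent samples of $x$, real arithmetic operations and symmetric eigendecompositions. With probability at least $1-\varepsilon$, it returns a network of width $d$ and depth $L$ such that*
$$\|\hat W_l-W_l\|+\|\hat b_l-b_l\|\le\frac{\varepsilon}{\lambda_{l+1}\cdots\lambda_L}\quad\text{for all }l,$$
$$\Pr_x\big(\|\hat h_L(x)-h_L(x)\|>\varepsilon\big)\le\varepsilon .$$

When the $\lambda_l$ are bounded away from one, polynomially many samples thus give the lowest layers to exponential accuracy.

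### Normalization

Let $N_l=\mathrm{diag}(\mathbb E h_l)$ for $l\ge1$, and $N_0=I$. For the rest of the proof, replace $h_l$ by $N_l^{-1}h_l$. For $l\ge1$ it then has mean $\mathbf 1$ and coordinates in $[\gamma,1/\gamma]$. The new weight matrix is $N_l^{-1}W_lN_{l-1}$, and we call its inverse $V_l$.

By A1 the preactivations have mean zero. Hence
$$h_{l-1}=m_{l-1}+V_lS_lh_l,\qquad m_0=\mathbb E x,\quad m_l=\mathbf 1\ \ (l\ge1).\tag{1}$$
The first $k$ layers are described by $\theta=(m_0,V_1,\dots,V_k)$. Any such list with invertible matrices defines a network through $h_l=|V_l^{-1}(h_{l-1}-m_{l-1})|$.

Everything above layer $l$ is a function of $h_l$. Applying A1 repeatedly shows that $s_1,\dots,s_k,h_k$ are independent.

When $k$ layers are in use, set $\rho_l=(\lambda_{l+1}\cdots\lambda_k)^{-1}$, so that $\rho_k=1$. We measure a change of parameters $\Delta=(\Delta_0,\dots,\Delta_k)$ by
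$$\|\Delta\|_k=\max_{0\le l\le k}\|\Delta_l\|/\rho_l .$$
The algorithm does not need to know these scales.

Let $M=10dL/(\gamma\varepsilon)$. We write $a\lesssim b$ if $a\le M^Cb$ for an absolute constant $C$. In particular, $\|V_l\|,\|V_l^{-1}\|\lesssim1$ and $\rho_{l-1}\le\rho_l\lesssim\rho_{l-1}$. Fix
$$\eta=M^{-C_0},\qquad n=\lceil\eta^{-4}\rceil,$$
where $C_0$ is a sufficiently large absolute constant. None of the exponents hidden in $\lesssim$ depends on $C_0$. "With high probability" means except with probability $\varepsilon/(5L)$.

### The induction

The algorithm has $L$ stages. After stage $k$ it holds parameters $\theta^{(k)}$, a set $A_k$ of sign sequences $(s_1,\dots,s_k)$, and a decoder. They satisfy four properties, which contain no hidden constants.

- **I1.** $\|\theta^{(k)}-\theta\|_k\le\eta^{3/2}$.
- **I2.** $A_k$ has probability at least $1-k\varepsilon/L$.
- **I3.** On a data point $x$, the decoder returns the true signs if they lie in $A_k$, and rejects otherwise.
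- **I4.** On accepted data points, the network $\theta^{(k)}$ computes $h_k$ to within $\eta^{3/2}$.

For $k=0$ there are no parameters, every point is accepted, and the network is the identity. Stage $k$ has a spectral phase and a relaxation phase. Each uses $n$ fresh samples, and we condition on all earlier ones.

## Spectral phase and the weights of a new layer

We use the Davis–Kahan theorem in the following form [15, Theorem 2]. Suppose a block of consecutive eigenvalues of a symmetric matrix is at distance at least $g$ from the others. Then a symmetric perturbation $E$ changes the corresponding spectral projector by at most $3\|E\|_F/g$ in Frobenius norm.

**Lemma 1.** *Suppose I1–I4 hold at stage $k-1$. Except with probability $3\varepsilon/(5L)$, we can compute parameters $\hat\theta$ for $k$ layers with $\|\hat\theta-\theta\|_k\le\eta$, and extend the decoder to return $s_k$ on every accepted data point.*

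*Proof.* With high probability, at least $n/2$ samples are accepted. Acceptance depends only on $s_1,\dots,s_{k-1}$, so their values of $h_{k-1}$ are independent draws from its true law. By I4 we know them to within $\eta^{3/2}$.

Put $g=h_{k-1}-m_{k-1}=V_kS_kh_k$. By Chebyshev's inequality, with high probability the sample moments of $g$ of order at most four, and the sample mean of $gs_k^T$, have error $\lesssim\eta^{3/2}$. This includes the error in our knowledge of $g$. When $k=1$ we use the sample mean for $m_0$.

The covariance of $g$ is
$$\Sigma=V_k\,\mathrm{diag}(\mathbb E h_{k,i}^2)\,V_k^T,$$
and $\|\Sigma\|,\|\Sigma^{-1}\|\lesssim1$. We first find the directions of the rows of $V_k^{-1}$.

*Case (a).* Orthogonality refers to the original scale of the neurons, so we need $N_{k-1}$ up to a scalar. Since
$$V_l^{-1}N_{l-1}^{-1}=N_l^{-1}W_l,$$
the row lengths of the left side are proportional to the diagonal of $N_l^{-1}$. Run this recursion from $N_0=I$ with the estimated $V_l$. Multiplying columns by factors in $[e^{-a},e^a]$ changes each row length by a factor in the same interval. Logarithmic errors therefore add, and their total is $\lesssim\eta^{3/2}$.

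The eigenvectors of $N_{k-1}\Sigma N_{k-1}$ are the directions of the rows of the original $W_k$. Its eigenvalue gaps are at least $\gamma^5$. PCA finds these directions with error $\lesssim\eta^{3/2}$.

*Case (b).* We apply PCA to quadratic features, following the eigenmatrix method of Cardoso [16]. The whitened vector is $z=\Sigma^{-1/2}g=OS_ka$, where $O$ is orthogonal and $a_i=h_{k,i}/(\mathbb E h_{k,i}^2)^{1/2}$. Let $C$ be the covariance matrix of $(a_i^2)_i$. For symmetric $B$, averaging over the signs gives
$$\mathrm{Var}(z^TOBO^Tz)=\sum_{i,j}C_{ij}B_{ii}B_{jj}+2\sum_{i\ne j}(1+C_{ij})B_{ij}^2 .$$
By A4(b), this quadratic form has eigenvalues at most $1/2$ on diagonal $B$ and at least $1$ on their orthogonal complement. The $d$ lowest principal components of $zz^T$, within the symmetric matrices, thus span the matrices $O\,\mathrm{diag}(\cdot)\,O^T$.

Project a standard Gaussian symmetric matrix onto this space. The result is $O\,\mathrm{diag}(\zeta)\,O^T$ with independent standard normal $\zeta_i$. With high probability, the Gaussian matrix has norm $\lesssim1$ and all gaps between the $\zeta_i$ are $\gtrsim1$. Two applications of Davis–Kahan show that the sample version finds the columns of $O$ with error $\lesssim\eta^{3/2}$.

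*Both cases.* The margin now gives $s_k$ exactly on all accepted points, after fixing the order and signs of the new neurons. This choice preserves A1–A4. Since $\mathbb E[gs_k^T]=V_k$, the sample mean of $gs_k^T$ estimates $V_k$ with error $\lesssim\eta^{3/2}$.

Append this estimate to $\theta^{(k-1)}$, or to the estimate of $m_0$ if $k=1$. Passing from $\|\cdot\|_{k-1}$ to $\|\cdot\|_k$ costs a factor $\lambda_k\le1/\gamma$. So $\|\hat\theta-\theta\|_k\lesssim\eta^{3/2}$, and this is at most $\eta$ for large $C_0$. ∎

## Relaxation phase

We now reduce the error from $\eta$ to about $\eta^2$ in all $k$ layers at once. The step is a single Gauss–Newton step, computed by linear regression. Throughout, $s=(s_1,\dots,s_k)$ and
$$J_{l,j}=\hat V_{l+1}S_{l+1}\cdots\hat V_jS_j,\qquad J_{l,l}=I .$$

### Magnitude of products of weights

**Lemma 2.** *If $\|\hat\theta-\theta\|_k\le\eta$, then for all $s$ and $0\le l\le j\le k$,*
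$$\|J_{l,j}\|\le\frac2\gamma\,\frac{\rho_l}{\rho_j},\qquad \|J_{l,j}^{-1}\|\le\frac2\gamma\Big(\frac{\rho_j}{\rho_l}\Big)^2 .$$

*Proof.* The norm $|v|_l=\|N_lv\|$ lies between $\gamma\|v\|$ and $\|v\|$, and sign changes preserve it. By A3, the ratio $|V_lv|_{l-1}/|v|_l$ lies in $[\lambda_l^{-2},\lambda_l^{-1}]$. Replacing $V_l$ by $\hat V_l$ changes this ratio by at most $\eta/\gamma$. That is a relative change of at most $\eta/\gamma^3\le1/(2L)$. Multiply over the layers. ∎

### Linearizing the network

Fix $s$. Let $h'$ solve the recursion (1) with parameters $\hat\theta+\Delta$, and let $\hat h$ solve it with parameters $\hat\theta$, from arbitrary top values. Subtracting and iterating gives the exact identity
$$h'_l-\hat h_l=\sum_{j>l}J_{l,j-1}\Delta_jS_jh'_j+J_{l,k}(h'_k-\hat h_k),\tag{2}$$
with $\Delta_0$ added on the right when $l=0$.

Let $c_l=c_l(s)$ be the solution with parameters $\hat\theta$ and $c_k=\mathbf 1$. It estimates the centre of the data with signs $s$. Define a residual and a linear map by
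$$r=J_{0,k}^{-1}(x-c_0),\qquad \Phi(s)\Delta=J_{0,k}^{-1}\Big(\Delta_0+\sum_{j=1}^kJ_{0,j-1}\Delta_jS_jc_j\Big).$$
Both can be computed on accepted points. If $h'_0=x$, then (2) with $\hat h=c$ becomes
$$r=(h'_k-\mathbf 1)+\Phi(s)\Delta+\sum_{j=1}^kJ_{j-1,k}^{-1}\Delta_jS_j(h'_j-c_j).\tag{3}$$

**Lemma 3.** *Let $\Delta^*=\theta-\hat\theta$. For $1\le j\le k$, we have $\|h_j-c_j\|\lesssim\rho_j$, and all coordinates of $c_j$ are at least $\gamma/2$. Moreover,*
$$\|r-\Phi(s)\Delta^*\|\lesssim1,\qquad \big\|\mathbb E[r\mid s]-\Phi(s)\Delta^*\big\|\lesssim\eta^2 .$$

*Proof.* By (2) and Lemma 2,
$$\|h_j-c_j-J_{j,k}(h_k-\mathbf 1)\|\lesssim\sum_{i>j}\frac{\rho_j}{\rho_{i-1}}\,\eta\rho_i\lesssim\eta\rho_j .$$
Thus $\|h_j-c_j\|\lesssim\rho_j$. Since $\mathbb E[h_k\mid s]=\mathbf 1$, we also have $\|\mathbb E[h_j\mid s]-c_j\|\lesssim\eta\rho_j$. The coordinates of $\mathbb E[h_j\mid s]$ are at least $\gamma$, which gives the lower bound on $c_j$.

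Now use (3) with $h'=h$. The $j$th term of the sum has norm $\lesssim\rho_j^{-2}\cdot\eta\rho_j\cdot\rho_j=\eta$. Its conditional mean has norm $\lesssim\rho_j^{-2}\cdot\eta\rho_j\cdot\eta\rho_j=\eta^2$. ∎

The cancellation of the factors $\rho_j$ is the purpose of A3.

### Solving the regression

Regard $\Delta$ as a vector in $\mathbb R^p$, where $p=d+kd^2$. On a fresh batch, let $\Phi_i$ be $\Phi(s)$ for the $i$th sample if it is accepted, and zero otherwise. Set
$$G=I+\sum_i\Phi_i^T\Phi_i,\qquad \hat\Delta=G^{-1}\sum_i\Phi_i^Tr_i,\qquad \theta^{(k)}=\hat\theta+\hat\Delta .$$

The entries of $\Phi(s)$ may have very heavy tails. As in regression with abstention [17], we reject patterns of high leverage. With $K=10pL^2/\varepsilon^2$, let
$$A_k=\Big\{s:\ (s_1,\dots,s_{k-1})\in A_{k-1},\ \ \|\Phi(s)G^{-1/2}\|^2\le K/n\Big\}.$$
Adding this test to the decoder of Lemma 1 gives I3.

**Lemma 4.** *Except with probability $2\varepsilon/(5L)$, I2 holds and $\|\Phi(s)(\hat\Delta-\Delta^*)\|\lesssim\eta^2$ for every $s\in A_k$.*

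*Proof.* Draw one more sample, with matrix $\Phi_0$. Let $G_+=G+\Phi_0^T\Phi_0$ and $u=\|\Phi_0G^{-1/2}\|^2$. The $n+1$ numbers $\mathrm{tr}(G_+^{-1}\Phi_i^T\Phi_i)$ are exchangeable and sum to at most $p$. The one with $i=0$ is at least $u/(1+u)$. Since $K\le n$,
$$\Pr(u>K/n)\le\frac p{n+1}\Big(1+\frac nK\Big)\le\frac{2p}K .$$
By Markov's inequality, with high probability the new test rejects mass at most $\varepsilon/L$. This gives I2.

Write $r_i=\Phi_i\Delta^*+e_i+\xi_i$ on accepted samples. By Lemma 3, we may take $\|e_i\|\lesssim\eta^2$ and $\|\xi_i\|\lesssim1$, with the $\xi_i$ independent and centred given the signs. Then
$$G^{1/2}(\hat\Delta-\Delta^*)=G^{-1/2}\Big(-\Delta^*+\sum_i\Phi_i^Te_i+\sum_i\Phi_i^T\xi_i\Big).$$

The first contribution is $\lesssim1$. The second is $\lesssim\sqrt n\,\eta^2$, because stacking the matrices $\Phi_iG^{-1/2}$ gives a matrix of norm at most one. The third has conditional second moment $\lesssim\sum_i\|\Phi_iG^{-1/2}\|_F^2\le p$, so it is $\lesssim1$ with high probability.

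Multiply by $\|\Phi(s)G^{-1/2}\|\le\sqrt{K/n}$ and use $n^{-1/2}\le\eta^2$. ∎

### From predictions to weights

Lemma 4 controls a sum of errors from all layers, and only on accepted patterns. We cannot separate the layers by averaging over the signs, since the sum could be enormous on the rejected patterns. The next lemma separates them by looking at three consecutive layers at a time.

**Lemma 5.** *If $\|\Phi(s)D\|\le\beta$ for at least 90% of all sign sequences $s$, then $\|D\|_k\lesssim\beta$.*

*Proof.* Call these sequences good. Define affine maps $Y_l(t)=Z_lt+v_l$ by
$$Y_1(t)=\hat V_1^{-1}(D_0+D_1t),$$
$$Y_{l+1}(t)=\hat V_{l+1}^{-1}\Big[S_lY_l\big(S_l(\mathbf 1+\hat V_{l+1}t)\big)+D_{l+1}t\Big].\tag{4}$$
The map $Y_l$ depends only on $s_{<l}$. Induction on $l$ gives
$$S_lY_l(S_lc_l)=J_{0,l}^{-1}\Big(D_0+\sum_{j=1}^lJ_{0,j-1}D_jS_jc_j\Big).$$
Consequently,
$$J_{l,k}\Phi(s)D=S_lY_l(S_lc_l)+f_l,\qquad f_l=\sum_{j>l}J_{l,j-1}D_jS_jc_j.\tag{5}$$
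Both $c_l$ and $f_l$ depend only on $s_{>l}$. On good sequences, (5) has norm $\lesssim\beta\rho_l$.

For each $l\le k$, fix a value of $s_{>l}$ for which at least 90% of the choices of $s_{\le l}$ are good. Call a prefix $s_{<l}$ *$l$-good* if more than half of the values of $s_l$ join it to this fixed suffix to form a good sequence. At least 80% of prefixes are $l$-good. Call a full sequence $l$-good if its prefix is, and $(k+1)$-good if it is good.

*Off-diagonal entries.* Fix an $l$-good prefix and write $\sigma=s_l$. Coordinate $i$ of (5) is
$$\sigma_iv_{l,i}+\sum_{j\ne i}\sigma_i\sigma_j(Z_l)_{ij}\,c_{l,j}+\text{constant}.$$
This is an affine function of the $d$ signs $\sigma_i$ and $\sigma_i\sigma_j$ $(j\ne i)$, which range over a full cube. Its absolute value is $\lesssim\beta\rho_l$ on more than half of that cube.

Such a subset contains an edge of the cube in every direction. So each nonconstant coefficient is $\lesssim\beta\rho_l$ in absolute value. As $c_{l,j}\ge\gamma/2$, the same bound holds for $v_l$ and for the off-diagonal entries of $Z_l$.

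*Diagonal entries.* Suppose $s$ is both $l$-good and $(l+1)$-good. For $l<k$, equation (4) gives $v_{l+1}=\hat V_{l+1}^{-1}S_lY_l(s_l)$. For $l=k$, equation (5) gives $\Phi(s)D=S_kY_k(s_k)$. In either case $\|Z_ls_l+v_l\|\lesssim\beta\rho_l$. Together with the off-diagonal bound, this yields $\|Z_l\|\lesssim\beta\rho_l$.

*Recovering $D$.* For $2\le l\le k$, at least 40% of sequences are $(l-1)$-, $l$- and $(l+1)$-good. Choose one. The linear part of (4) gives
$$D_l=\hat V_lZ_l-S_{l-1}Z_{l-1}S_{l-1}\hat V_l,$$
so $\|D_l\|\lesssim\beta\rho_l$. Finally, $D_1=\hat V_1Z_1$ and $D_0=\hat V_1v_1$ are bounded using a sequence that is $1$-good and $2$-good. ∎

Apply the lemma to $D=\Delta^*-\hat\Delta=\theta-\theta^{(k)}$. Since $A_k$ has probability at least $1-\varepsilon\ge0.9$, we get
$$\|D\|_k\lesssim\eta^2,\qquad\|\hat\Delta\|_k\le2\eta .$$
This proves I1.

### Accuracy of the corrected network

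Property I4 does not follow from I1 alone, because the forward pass may magnify an error in layer $l$ by $\rho_l^{-2}$.

**Lemma 6.** *On every data point with signs in $A_k$, the network $\theta^{(k)}$ computes $h_k$ with error $\lesssim\eta^2$.*

*Proof.* Let $h'$ solve (1) with parameters $\theta^{(k)}$, the true signs, and $h'_0=x$. Put $w=\|h_k-h'_k\|$. Applying (2) and Lemma 2 with $\theta^{(k)}$ in place of $\hat\theta$ gives
$$\|h_j-h'_j\|\lesssim\rho_j(\eta^2+w).$$
Subtract the two instances of (3), for $h$ and for $h'$:
$$h'_k-h_k=\Phi(s)D+\sum_{j=1}^kJ_{j-1,k}^{-1}\Big[D_jS_j(h_j-c_j)+\hat\Delta_jS_j(h_j-h'_j)\Big].$$
By Lemmas 2–4 and the bounds on $D$ and $\hat\Delta$, we have $w\lesssim\eta^2+\eta(\eta^2+w)$. For large $C_0$ this implies $w\lesssim\eta^2$.

Each $h'_j$ with $j\ge1$ is therefore within $\gamma/2$ of $h_j$ and has positive coordinates. So the imposed signs are the ones that the network itself produces, and $h'$ is its forward pass. ∎

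### Time complexity

Lemma 6 gives I4 and completes the induction. Each stage fails with probability at most $\varepsilon/L$.

After stage $L$, output the weights $V_l^{-1}$ and biases $-V_l^{-1}m_{l-1}$ given by $\theta^{(L)}$. By I1 their errors are $\lesssim\eta^{3/2}\rho_l$, and hence at most $\varepsilon\rho_l$. Properties I2 and I4 give the bound on the output.

The algorithm uses $2Ln$ samples. Each stage performs at most three eigendecompositions of dimension at most $d^2$, and inverts one matrix of dimension at most $d+Ld^2$. It adds one stored network and one leverage test to the decoder. All remaining work consists of forward passes and matrix operations of polynomial size. This proves Theorem 1. ∎

## Discussion

Under A1–A4, the question of [1] has a positive answer at every depth. Each layer is read off from density matrices of its input, or of the input's quadratic features. One linear solve then corrects the layers below, and no iterative minimization is needed.

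The correction does pass information backward through the network. SI 2 shows that the first layer cannot be finished early from statistics of bounded precision. It is the first to be approximately right, but it needs nearly linearly many passes to reach its final accuracy.

SI 1 shows that the theorem covers every sequence of well-conditioned weight matrices, with suitable biases and data, and that these problems need depth. For fixed $d$, networks of polynomial size and depth $o(L/\log L)$ do essentially no better than chance on them. By comparison, the algorithmic separation in [8] is between constant and logarithmic depth, on Boolean inputs.

The assumptions are strong. The symmetry is exact, and expanding layers make the relevant structure exponentially fine, so the inputs must have high precision. We make no claim about natural images and have not optimized the polynomial. We do not know whether the upper bound $\lambda_l^2$ in A3 can be removed.

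## Supplemental Information

### SI 1. Every sequence of weights occurs, and depth is needed

**Proposition 2.** *Let $W_1,\dots,W_L$ be invertible with condition numbers at most $\kappa$. After multiplying each by a scalar, there are biases and a law of $(x,y)$, with $y$ a fair sign, such that:*

1. *A1–A3 and A4(b) hold with $\gamma=1/\max(\kappa,20d)$.*
2. *The output $h_L$ takes one value per class, and the two values are at distance $1/(10\sqrt d)$.*
3. *The sign of any ReLU network with $H$ hidden layers of at most $w$ units predicts $y$ with probability at most $\frac12+(w+1)^{dH}2^{-L-1}$.*

Theorem 1 and one labelled example of each class therefore give an accurate classifier at polynomial cost. Any ReLU network with accuracy $0.51$ needs $H\ge(L-6)/(d\log_2(w+1))$. The proof uses the region counting of [11–13].

*Proof.* Scale each $W_l$ so that its least singular value is $\lambda=\max(\kappa,20d)$. This gives A3. Let $R=1/(20\sqrt d)$ and fix $v$ with $\|v\|=R$. Using independent uniform signs, define
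$$h_L=\tfrac12\mathbf 1+yv,\qquad h_{l-1}=\tfrac12\mathbf 1+W_l^{-1}S_lh_l\ \ (l\ge2),\qquad x=W_1^{-1}S_1h_1 .$$

By downward induction, $\|h_l-\frac12\mathbf 1\|\le R$ for $l\ge1$, and $\|x\|\le R$. So these are the activations of the network with $b_1=0$ and $b_l=-\frac12W_l\mathbf 1$ for $l\ge2$. Conditions A1 and A2 follow. Since $\mathbb E h_{l,i}^2\ge1/4$, the matrix in A4(b) has trace at most
$$16\sum_i\mathbb E\big(h_{l,i}^2-\tfrac14\big)^2\le18R^2<\tfrac12 .$$

For each sign sequence, join its two inputs by a segment. We claim that a fixed hyperplane meets this segment with probability at most $2^{-L}$. Given $s_{<l}$, the hyperplane corresponds to a hyperplane in the preactivations of layer $l$. There the segment lies in the ball of radius $R$ about $s_l/2$.

Some coordinate $i$ of the unit normal has magnitude at least $1/\sqrt d>2R$. The hyperplane therefore meets at most one of any two balls whose signs differ only in coordinate $i$. Each layer contributes a factor $1/2$, proving the claim.

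A family of $w$ affine functions on $\mathbb R^d$ has at most $\sum_{i\le d}\binom wi\le(w+1)^d$ positivity patterns. So the ReLU network has at most $(w+1)^{dH}$ affine pieces. If it labels both ends of a segment correctly, the segment meets the zero hyperplane of a nonconstant piece. A union bound gives statement 3. ∎

### SI 2. The first layer cannot be frozen early

Take $d=1$ and independent fair signs $\sigma_1,\dots,\sigma_L,y$. Let
$$x=a_0+\sum_{l=1}^L\sigma_la_l+\tfrac12\sigma_Ly\,4^{-L},\qquad a_0\in[0,\tfrac12],\quad a_l\in[4^{-l},\tfrac32\,4^{-l}].$$
The network $h_1=|2x-2a_0|$, $h_{l+1}=|4h_l-2\cdot4^la_l|$ satisfies A1–A3 and A4(a), with $\gamma=1/4$ and $\lambda_l=W_l$. Theorem 1 thus finds the first mirror $a_0$ to within $O(\varepsilon4^{-L})$.

Consider instead a procedure that sees the data only through $Q$ expectations of functions $\phi(x,y)\in[-1,1]$. It requests them in $R$ successive rounds, and each answer may be wrong by up to $\tau\le1$. Class density matrices of bounded features, known to that accuracy, are an example.

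**Proposition 3.** *Let $b=\lceil\log_2(300Q/\tau^2)\rceil$, and suppose $(R+1)(b+1)\le L-5$. For some member of the family and some valid answers, the procedure locates $a_0$ to within $4^{-L}$ with probability less than $1/50$.*

*Proof.* Let $B=4^{b+1}$. For $0\le l\le b$ and $1\le q\le R+1$, take independent $U_{l,q}$ uniform on $[0,B^{-q}]$. Set each $a_l$ to the left endpoint of its interval, adding $\sum_qU_{l,q}$ if $l\le b$. These values stay in the allowed intervals.

Fix the procedure's randomness. In round $q$, answer with the expectation conditional on $U_{\cdot,\le q}$. The queries of round $q$ then depend only on $U_{\cdot,<q}$. The mean squared error of one answer is
$$\mathbb E\big[\phi(x,y)\big(\phi(x',y')-\phi(x'+\delta,y')\big)\big].$$
Here $(x,y)$ and $(x',y')$ are independent examples given the parameters. The shift $\delta$ is the change in $x'$ when $U_{\cdot,>q}$ is redrawn. It is independent of $U_{\cdot,q}$ and satisfies $|\delta|\le\frac43(b+1)B^{-q-1}$.

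Condition on everything except $U_{\cdot,q}$. Except with probability $2^{-b}$, some $j\in\{1,\dots,b\}$ has $\sigma_j\ne\sigma'_j$. Translating $(U_{0,q},U_{j,q})$ by $(\delta/2,\sigma'_j\delta/2)$ then fixes $x$ and adds $\delta$ to $x'$. This translation changes the law by at most $|\delta|B^q$ in total variation. The mean squared error is therefore at most
$$2\cdot2^{-b}+\frac{8(b+1)}{3B}\le3\cdot2^{-b}.$$

By Markov's inequality, all answers are valid except with probability $3Q2^{-b}/\tau^2\le1/100$. The output based on them is independent of $U_{0,R+1}$. It is within $4^{-L}$ of $a_0$ with probability at most $2\cdot4^{-L}B^{R+1}\le2\cdot4^{-5}$. Replace any invalid answer by the true value and average over the parameters. ∎
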